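# Minimax estimation of marginal effects in regression-spline panel models with unknown error covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately marginal effects can be estimated in a nonparametric panel regression with $n$ independent units and $T$ periods when the $T\times T$ error covariance matrix $V$ is unknown and unrestricted. The regression function has known integer smoothness $p\ge2$ in $d$ regressors. The regressors are independent of the errors and follow a Markov process whose transition densities are Lipschitz and bounded above and below. The errors satisfy a moment condition. The rate is $h^{p-1}$, where $h$ solves

$$
n\,h^{2p+d}\operatorname{tr}\{V+(\rho+h^{2p})I\}^{-1}=1
$$

and $\rho$ is the variance per period that remains after the leading principal components of $V$ are removed. If $n\ge C\log^2(2T)$, an iterated feasible GLS spline estimator attains this rate with $c_0n$ components removed, for a constant $c_0>0$. With Gaussian errors and a common marginal law for the regressors, no estimator improves on the rate with $4n$ components removed, uniformly over matrices whose eigenvalues are at most those of $V$. Hence ignorance of $V$ does not affect the rate when $T\le c_0n$, whereas in long panels it can cost a power of the sample size.

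**KEYWORDS** B-spline; feasible GLS; long panels; minimax rate

**JEL CLASSIFICATION** C14; C23

## 1. Introduction

This article asks how well the marginal effects of a nonparametric panel regression, that is, the gradient of its conditional mean, can be estimated when the errors are correlated within units in an unknown way. Ma, Racine and Ullah (2020) estimate marginal effects by generalized least squares (GLS) on tensor-product splines. They hold $T$ fixed, give $V$ the two-parameter random effects form, and suggest that the approach applies to much more general covariance matrices.

For a fixed nonsingular $V$, weighting changes only a constant, and estimating $V$ is asymptotically free. Neither statement need hold once $T$ may grow and $V$ is unrestricted. Two questions then arise. How much can GLS gain? How much of that gain can a feasible estimator keep?

We answer both up to constants, for a regression function of known smoothness $p$ and for exogenous, weakly dependent Markov regressors. Let $\lambda_1\ge\dots\ge\lambda_T\ge0$ be the eigenvalues of $V$, and put

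$$
\rho(s)=\frac1T\sum_{l>s}\lambda_l .
$$

For $\rho\ge0$, let $h(\rho)$ be the unique positive solution of

$$
n\,h^{2p+d}\sum_{l=1}^T\frac1{\lambda_l+\rho+h^{2p}}=1, \tag{1}
$$

and let $R(\rho)=\min\{1,h(\rho)\}^{2(p-1)}$. Our upper bounds require an error moment condition and $n\ge C_0\log^2(2T)$. Our lower bounds concern Gaussian errors and regressors with a common marginal law. All risks are averaged over the regressors. The results are as follows.

1. If $V$ is known, the minimax mean squared error for the gradient is of order $R(0)$. The matrix $V$ is arbitrary and may be singular.
2. One estimator, which uses no information about $V$, has mean squared error of order at most $R\{\rho(c_0n)\}$ for every $V$.
3. If only upper bounds $\lambda_1,\dots,\lambda_T$ on the eigenvalues are known, every estimator has worst-case mean squared error of order at least $R\{\rho(4n)\}$.

The last two bounds differ only by a constant factor in the number of units. Equation (1) says that not knowing the regression function acts like additional white noise of variance $h^{2p}$, and that not knowing $V$ acts like additional white noise of variance $\rho$.

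When $T\le c_0n$ the second term vanishes, so the full GLS rate is feasible however ill conditioned $V$ is. When $T\ge8n$, one can remove a number of principal components proportional to $n$. In the worst case, the remaining errors are as harmful as white noise with the same total variance.

The estimator refines the spline mesh in stages. At each stage it re-estimates $V$ from the current residuals, and it lowers a ridge term in step with the approximation error. The lower bound rests on an exchange of units and periods. Under a suitable prior on $V$, independent units with unknown serial correlation have the same law as independent periods with a random cross-sectional correlation.

Related work on efficient smoothing with clustered errors mostly concerns variance constants. Lin and Carroll (2000) showed that conventional kernel estimating equations gain nothing from the correlation. Wang (2003) constructed a kernel estimator that does gain, and Zhu et al. (2008) obtained the corresponding result for regression splines. Ma (2012) and Shimizu (2025) allow cluster sizes to grow. Young and Bühlmann (2025) weight random forests within a chosen diagonally dominant class, with covariance eigenvalues bounded above and below.

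The closest minimax result known to us is that of Yang (2001). Under regularity conditions on the covariance, he showed that the random-design rate is the worse of the rate for independent errors and a rate determined by the dependence alone. That result does not cover the rate gains in (1) or the cost of an unknown covariance. The fastest rate allowed by (1), $h=(nT)^{-1/d}$, corresponds to noiseless data (Kohler and Krzyżak, 2013).

For linear panel models, Kiefer (1980) treats unrestricted $V$ with fixed $T$. Bai et al. (2021) treat large $T$ by banding and thresholding, and Freeman and Weidner (2023) remove a growing number of factors.

Several of our ingredients have antecedents. Correcting an approximation with fresh observations at successively finer levels is the multilevel method used by Krieg (2019) for noiseless data. Eigenvalue tail sums govern subspace approximation in Halko et al. (2011) and act as an implicit ridge in Bartlett et al. (2020). Convexity bounds for Bayes risks under random design appear in Opper and Vivarelli (1999).

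Section 2 defines the estimators and states the theorems. Section 3 evaluates the rates for standard covariance structures, and Section 4 concludes. All proofs are in Appendix A.

## 2. Methodology

Theorems 2.1 and 2.2 give matching bounds when $V$ is known. Theorems 2.3 and 2.4, the main results, treat unknown $V$. All four are finite-sample statements, so $T$ and $V$ may vary with $n$.

The model is

$$
Y_{it}=m(X_{it})+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
$$

with $X_{it}\in[0,1]^d$ and i.i.d. units. Fix integers $p\ge2$ and $k\ge1$, put $r=56p$, and fix $L>0$, $C_f>1$ and $\kappa\ge\sqrt r$. We use the following assumptions.

- **(A1)** All partial derivatives of $m$ of orders $0,\dots,p-1$ are bounded by $L$ and are $L$-Lipschitz.
- **(A2)** The sequence $X_{i1},\dots,X_{iT}$ is Markov of order $k$. For each $t$, the conditional density of $X_{it}$ given the past takes values in $[C_f^{-1},C_f]$ and is $C_f$-Lipschitz in all its arguments.
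- **(A3)** The vector $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})^\top$ is independent of the regressors and has mean zero and covariance $V$. For every $u\in\mathbb R^T$, $(E|u^\top\varepsilon_i|^r)^{1/r}\le\kappa(u^\top Vu)^{1/2}$.
- **(A4)** $n\ge C_0\log^2(2T)$, for a sufficiently large constant $C_0$.

The densities in (A2) are unknown and may change with $t$. For bounded $T$, (A2) covers every Lipschitz joint density that is bounded away from zero. Some restriction on serial dependence is necessary: with time-invariant regressors and random effects of fixed positive variance, increasing $T$ does not improve the rate. Assumption (A3) holds for Gaussian errors and does not restrict $V$.

All constants in Theorems 2.1–2.4, including $C_0$ and the tuning constants, depend only on $(d,p,k,L,C_f,\kappa)$.

For $j\ge0$, put

$$
h_j=2^{-j},\qquad K_j=h_j^{-d},\qquad \tau_j=h_j^{2p}.
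$$

Let $\mathcal S_j$ be the space of tensor-product splines of order $p+1$ with equally spaced knots of mesh $h_j$. Let $P_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto $\mathcal S_j$, and let $\mathcal K_j(x,y)$ be its kernel.

Arrange the units in pairs, and form three groups of $\nu=\lfloor n/6\rfloor$ pairs. If pair $i$ consists of units $i'$ and $i''$, and $a$ is a $T$-vector attached to each unit, write

$$
[a]_i=(a_{i'}-a_{i''})/\sqrt2 .
$$

For a function $g$, the vector $[g]_i$ is formed in this way from the values $g(X_{it})$. Thus $[Y]_i=[m]_i+e_i$, where $e_i=[\varepsilon]_i$ has covariance $V$.

Let $f_t$ be the conditional density of $X_{it}$ given all the other regressors of unit $i$. It involves only the periods within distance $k$ of $t$. From the first group, compute a histogram of the joint density of these periods, using a fixed partition of $[0,1]^d$ into congruent cubes. Truncate the histogram to $[C_f^{-2k-1},C_f^{2k+1}]$, and let $\hat f_t$ be the conditional density that it implies.

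Write $f_{it}$ and $\hat f_{it}$ for the values of $f_t$ and $\hat f_t$ at unit $i$. Let $Z_j(x)$ attach to unit $i$ the vector with entries $\mathcal K_j(x,X_{it})/\hat f_{it}$.

Start from $\hat m_0=0$, and put $J=\lceil\log_2(nT)\rceil$. Stage $j=1,\dots,J$ uses a $T\times T$ weight matrix $M_j$, a tuning constant $\gamma\ge1$, and

$$
\hat e_i=[Y]_i-[\hat m_{j-1}]_i,\qquad
n_j=\left\lceil\frac{\gamma K_j}{\tau_j\operatorname{tr}M_j}\right\rceil .
$$

If fewer than $n_j$ unused pairs remain in the third group, stop. Otherwise take the next $n_j$ of them and set

$$
\hat m_j(x)=\hat m_{j-1}(x)+\frac1{n_j\operatorname{tr}M_j}\sum_i[Z_j(x)]_i^\top M_j\hat e_i . \tag{2}
$$

This is an approximate Newton step for weighted spline estimating equations.

Let $\hat\jmath$ be the last completed stage. The estimator $\widehat{\nabla m}(x)$ is $\nabla\hat m_{\hat\jmath}(x)$ with each coordinate truncated to $[-L,L]$.

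**Theorem 2.1.** *Suppose that (A1)–(A4) hold and $V$ is known. Take $M_j=(V+\tau_jI)^{-1}$. The histogram partition and $\gamma$ can be chosen so that*

$$
\sup_{x\in[0,1]^d}E\|\widehat{\nabla m}(x)-\nabla m(x)\|^2\le C\,R(0).
$$

### 2.1. Optimality when the covariance is known

For an arbitrary estimator $\tilde g$ of the gradient, define

$$
\mathcal R(\tilde g,V)=\sup_m\sup_{x\in[0,1]^d}E\|\tilde g(x)-\nabla m(x)\|^2 ,
$$

where $m$ ranges over (A1) and the errors are $N(0,V)$, independent of the regressors.

**Theorem 2.2.** *Fix any regressor law that satisfies (A2) and has the same marginal distribution in every period. For every $V$ and every estimator $\tilde g$, which may use $V$ and the regressor law,*

$$
\mathcal R(\tilde g,V)\ge c\,R(0).
$$

Thus the rate depends on $V$ only through its eigenvalues.

### 2.2. Estimation with unknown covariance

Let $c_1\in(0,1)$ be the constant in fact (F3) of Appendix A. Put $n_0=\nu$ if $T\le c_1\nu$, and $n_0=\lfloor c_1\nu/2\rfloor$ otherwise. At stage $j$, construct $M_j$ in three steps.

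1. From the first $n_0$ pairs of the first group, compute
$$
\hat S=\frac1{n_0}\sum_i\hat e_i\hat e_i^\top,\qquad A=\tau_j(\hat S+\tau_jI)^{-1}.
$$
2. From $n_c=\lfloor\nu/J\rfloor$ unused pairs of the second group, compute
$$
s_t^2=\frac1{n_c}\sum_i(A\hat e_i)_t^2+\tau_j(A^2)_{tt},\qquad
\hat\sigma^2=\frac{2\sum_ts_t^2}{\operatorname{tr}A}.
$$
3. Let $M_j$ be $A/\hat\sigma^2$, with row $t$ replaced by zero whenever $s_t^2>\hat\sigma^2A_{tt}$.

Step 1 reuses the same pairs at every stage. Dividing them among the stages would reduce the number of removable principal components by a logarithmic factor.

**Theorem 2.3.** *Suppose that (A1)–(A4) hold, and use these feasible weights. The tuning constants can be chosen so that the following statements hold for some $c_0>0$, every $V$ and every $x\in[0,1]^d$.*

*(i) The risk satisfies*

$$
E\|\widehat{\nabla m}(x)-\nabla m(x)\|^2\le C\,R\{\rho(c_0n)\}.
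$$

*(ii) The final mesh $\hat h=h_{\hat\jmath}$ satisfies $E\hat h^{2(p-1)}\le C\,R\{\rho(c_0n)\}$. For every $z>0$,*

$$
P\{\|\widehat{\nabla m}(x)-\nabla m(x)\|>z\hat h^{p-1}\}\le Cz^{-r}\log(nT)+(nT)^{-2p}.
$$

Part (ii) shows that the estimator reports its own accuracy. For example, the ball about $\widehat{\nabla m}(x)$ of radius $\hat h^{p-1}\log^{2/r}(nT)$ has coverage tending to one, uniformly in $m$ and $V$.

For a covariance matrix $V_0$, let

$$
\mathcal V(V_0)=\{V\succeq0:\lambda_l(V)\le\lambda_l(V_0)\text{ for all }l\}.
$$

In the next two statements, $\rho$, $h$ and $R$ are computed from $V_0$.

**Theorem 2.4.** *Let $n\ge3$, and fix a regressor law as in Theorem 2.2. For every $T$ and $V_0$,*

$$
\mathcal R_n^*:=\inf_{\tilde g}\sup_{V\in\mathcal V(V_0)}\mathcal R(\tilde g,V)\ \ge\ c\,R\{\rho(4n)\}.
$$

*The estimators in the infimum may use $V_0$ and the regressor law.*

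For $V=\sigma^2I$, the quantity $R(0)$ is of the same order as

$$
R_{\rm iid}(\sigma^2)=\min\Big\{1,\ \Big(\frac{\sigma^2}{nT}\Big)^{2(p-1)/(2p+d)}+(nT)^{-2(p-1)/d}\Big\}.
$$

**Corollary 2.5.** *In the setting of Theorem 2.4, suppose that (A4) holds.*

*(i) If $T\le c_0n$, then $\mathcal R_n^*\asymp R(0)$.*

*(ii) If $T\ge8n$, then*

$$
c\,R_{\rm iid}\{\rho(4n)\}\le\mathcal R_n^*\le C\,R_{\rm iid}\{\rho(c_0n)\}.
$$

*(iii) There is an integer constant $C'$ such that, whenever $h\{\rho(4n)\}\le1$, the feasible estimator computed from $C'n$ units has risk at most $\mathcal R_n^*$ throughout $\mathcal V(V_0)$.*

## 3. Examples

Throughout this section the conditions of Corollary 2.5 hold. "Unknown covariance" refers to the minimax risk over $\mathcal V(V_0)$.

**Random effects and factors.** Let $V_0=\sigma_v^2I+H$, where $H\succeq0$ has rank at most $\min(c_0n,T/2)$. Then $\rho(c_0n)\le\sigma_v^2$, and at least half of the eigenvalues equal $\sigma_v^2$. The risk is of order $R_{\rm iid}(\sigma_v^2)$ whether or not the covariance is known, and it does not depend on the size of $H$. The covariance matrix of Ma, Racine and Ullah (2020) is the case $H=\sigma_u^2\mathbf 1\mathbf 1^\top$.

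**Polynomially decreasing eigenvalues.** Let $\lambda_l\asymp\sigma^2Tl^{-a}$ for a fixed $a>1$. The sum in (1) at $\rho=0$ is of order $T/(\sigma^2T^{1-a}+h^{2p})$. Also $\rho(s)\le C\sigma^2s^{1-a}$ for $s\ge1$, with a matching lower bound when $s\le T/2$. The two risks are therefore of orders

$$
R_{\rm iid}(\sigma^2T^{1-a})\quad\text{(known)},\qquad
R_{\rm iid}\{\sigma^2\min(n,T)^{1-a}\}\quad\text{(unknown)}.
$$

Both can be polynomially smaller than the risk under independent errors with the same average variance.

**Random walk errors.** Here $\lambda_l\asymp T^2l^{-2}$. The root mean squared errors are of orders

$$
(nT)^{-(p-1)/(2p+d)}\quad\text{(known)},\qquad
\{n\min(n,T)\}^{-(p-1)/(2p+d)}\quad\text{(unknown)}.
$$

If the eigenvectors are unrestricted, periods beyond the first $n$ do not improve the worst-case rate.

**Overdifferenced errors.** Let $\varepsilon_{it}=v_{it}-v_{i,t-1}$ with unit-variance white noise $v_{it}$. The eigenvalues are $4\sin^2\{\pi l/(2T+2)\}$, so $\operatorname{tr}(V_0+\tau I)^{-1}\asymp\min(T^2,T\tau^{-1/2})$ for $\tau\le1$. Hence

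$$
R(0)\asymp(nT^2)^{-2(p-1)/(2p+d)}+(nT)^{-2(p-1)/(p+d)} .
$$

This rate is feasible if $T\le c_0n$. If $T\ge8n$, then $\rho(4n)\asymp1$, and the risk with unknown covariance is of order $R_{\rm iid}(1)$. The entire gain from GLS is then lost.

## 4. Concluding remarks

Under (A1)–(A4), equation (1) describes both the gain from GLS and the part of that gain that survives when the covariance is unrestricted. In short panels all of it survives, up to constants. In long panels, improving on the removal of order $n$ principal components requires information beyond the eigenvalues, such as a time series model for the errors.

The results have limits. They concern rates, and give neither an efficiency constant nor a limit distribution. The constants $c_0$ and $4$ differ, so the risk at a given $n$ is only bracketed if the spectrum drops abruptly between positions $c_0n$ and $4n$. Corollary 2.5(iii) still applies in that case. The smoothness is taken as known, and the tuning constants have not been calibrated for practical use. Finally, our assumptions on the joint law of the regressors and on the errors, other than their covariance, are stronger than those of Ma, Racine and Ullah (2020).

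## APPENDIX A

### A.1. Notation and cited results

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_a=(E|\xi|^a)^{1/a}$. Lebesgue norms on the cube are written $\|g\|_{L^a}$. The constants $c$ and $C$ may change from line to line.

**(F1)** For independent centered variables, Rosenthal's inequality gives

$$
E\Big|\sum\xi_i\Big|^r\le C\Big\{\Big(\sum E\xi_i^2\Big)^{r/2}+\sum E|\xi_i|^r\Big\}.
$$

For martingale differences, Burkholder's and Minkowski's inequalities give $\|\sum\xi_i\|_r^2\le C\sum\|\xi_i\|_r^2$. See Hall and Heyde (1980).

**(F2)** If the $\xi_i$ are independent and $(\xi_i')$ is an independent copy, then

$$
\Big\|\sum_{i\ne l}\psi_{il}(\xi_i,\xi_l)\Big\|_r\le C\Big\|\sum_{i\ne l}\psi_{il}(\xi_i,\xi'_l)\Big\|_r
$$

for measurable functions $\psi_{il}$ (de la Peña, 1992).

**(F3)** There is $c_1=c_1(\kappa)\in(0,1)$ with the following property. Consider $N$ i.i.d. centered vectors $e$ in dimension at most $c_1N$, with $\|u^\top e\|_4\le2\kappa\|u^\top e\|_2$ for all $u$. With probability at least $1-2e^{-cN}$, their sample second-moment matrix dominates half their covariance (Oliveira, 2016).

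**(F4)** For a matrix $G$ with independent centered entries (Latała, 2005),

$$
E\|G\|\le C\Big\{\max_i\Big(\sum_tEG_{it}^2\Big)^{1/2}+\max_t\Big(\sum_iEG_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}EG_{it}^4\Big)^{1/4}\Big\}.
$$

**(F5)** Let $\xi_1,\dots,\xi_N$ take values in $[-1,1]$. Suppose that any two conditional laws of $(\xi_s,\dots,\xi_N)$ given $(\xi_1,\dots,\xi_t)$ differ in total variation by at most $C\theta^{s-t}$, where $\theta<1$. Then every convex 1-Lipschitz function $\Phi$ satisfies $P(|\Phi-E\Phi|>z)\le2e^{-cz^2}$, with $c$ independent of $N$ (Samson, 2000).

**(F6)** The B-splines $B_l$ spanning $\mathcal S_j$ are nonnegative, sum to one, and satisfy $\|\sum\beta_lB_l\|_{L^r}^r\asymp K_j^{-1}\sum|\beta_l|^r$ (de Boor, 2001). Their Lebesgue Gram matrix is a Kronecker product of well-conditioned band matrices, whose inverses decay exponentially (Demko, 1977). Hence, for $|\alpha|\le1$,

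$$
|\partial_x^\alpha\mathcal K_j(x,y)|\le Ch_j^{-d-|\alpha|}e^{-c\|x-y\|/h_j}. \tag{A.1}
$$

Since $P_j$ reproduces polynomials of degree $p-1$, a Taylor expansion at $x$ then gives

$$
\|\partial^\alpha(m-P_jm)\|_{L^\infty}\le Ch_j^{p-|\alpha|}. \tag{A.2}
$$

### A.2. Proofs of the upper bounds

The first lemma uses the splitting construction of Nummelin (1978).

**Lemma A.1.** *Assume (A2).*

*(i) There are $\theta\in(0,1)$ and $C$, depending only on $k$ and $C_f$, such that for $t<s$ and every bounded function $F$ of $(X_{iu})_{u\ge s}$,*

$$
|E(F\mid X_{i1},\dots,X_{it})-EF|\le C\theta^{s-t}\sup|F|.
$$

*(ii) For each pair, one can construct independent Bernoulli variables $\omega=(\omega_1,\dots,\omega_T)$ jointly with the regressors and independently of the errors. They determine a partition of the periods into intervals, called blocks, with the following properties.*

- *Given $\omega$, the regressors in different blocks are independent. The law of a block depends only on its endpoints and the $\omega_t$ within it, and is invariant under exchange of the two units.*
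- *Given $\omega$, any one or two of the $2T$ regressors have a joint density bounded by $C$.*
- *For fixed $g$ and $\hat f_t$, the $t$th entries of $[g]$ and $[Z_j(x)]$ depend only on the block containing $t$. They change sign when the units are exchanged in that block.*
- *The length $\ell_t$ of the block containing $t$ satisfies $P(\ell_t>l)\le C\vartheta^l$ for some $\vartheta<1$. The number of blocks longer than $l$ is stochastically dominated by a binomial variable with parameters $T$ and $\min(1,C\vartheta^l)$.*

*The constants in (ii) may depend on the histogram partition.*

**Proof of Lemma A.1.** Given the past, any $k$ consecutive regressors have density at least $C_f^{-k}$. Doeblin's coupling gives (i).

For (ii), fix one histogram cube $Q_0\subset[0,1]^d$ and put $\pi_0=|Q_0|^2/(2C_f^2)$. The transition density of the pair is at least $C_f^{-2}$. It is therefore a mixture of the uniform density on $Q_0^2$, with weight $\pi_0$, and a residual density bounded by $2C_f^2$. Both components are invariant under exchange of the units. Let $\omega_t=1$ select the uniform component. Given $\omega$, all transition densities are bounded, which proves the second property.

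Divide the periods into consecutive windows of length $2k$. Make a cut in the middle of each complete window in which every $\omega_t$ equals one. The $k$ regressors after a cut are drawn afresh, which proves the first property.

Within distance $k$ of a cut, both units lie in $Q_0$. Since $\hat f_t$ depends on its arguments only through their histogram cubes, the third property follows. Cuts occur independently with probability $\pi_0^{2k}$, which gives the fourth. ∎

By (F1) applied to block sums, and the Cauchy–Schwarz inequality within blocks, every fixed vector $v$ satisfies

$$
\big\{E\big(|v^\top[g]|^r\mid\omega\big)\big\}^{2/r}\le C\|g\|_{L^r}^2\sum_s\ell_sv_s^2 . \tag{A.3}
$$

For a constant $\eta>0$ to be chosen, let $\mathcal E_0$ be the event that $\sup|f_t/\hat f_t-1|\le\eta$ for every $t$. The joint densities being estimated are uniformly Lipschitz and bounded above and below. With a sufficiently fine fixed partition, Hoeffding's inequality gives

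$$
P(\mathcal E_0^c)\le CTe^{-cn}. \tag{A.4}
$$

Call a nonzero matrix $M$ *admissible at stage $j$* if, for all $t$,

$$
\tau_j(MM^\top)_{tt}\le M_{tt},\qquad
(MVM^\top)_{tt}\le256\kappa^4M_{tt},\qquad
\sum_{t,s}\theta^{|t-s|}|M_{ts}|\le\frac{4\operatorname{tr}M}{1-\theta}. \tag{A.5}
$$

The first condition implies $0\le M_{tt}\le1/\tau_j$ and $M_{ts}^2\le M_{tt}/\tau_j$.

**Lemma A.2.** *The matrix $(V+\tau_jI)^{-1}$ is admissible. The feasible weights satisfy*

$$
\operatorname{tr}M_j\ge\frac{(\operatorname{tr}A)^2}{4\sum_ts_t^2}. \tag{A.6}
$$

*They are admissible at every stage entered, except on an event of probability at most $JTe^{-cn_c}$.*

**Proof of Lemma A.2.** For $M=(V+\tau_jI)^{-1}$, use $M(V+\tau_jI)M=M$ and $|M_{ts}|\le(M_{tt}+M_{ss})/2$.

For the feasible weights, the sum of $A_{tt}$ over deleted rows is at most $\sum_ts_t^2/\hat\sigma^2=\operatorname{tr}A/2$. Thus $\operatorname{tr}M_j\ge\operatorname{tr}A/(2\hat\sigma^2)$, which is (A.6). Together with $|A_{ts}|\le(A_{tt}+A_{ss})/2$, this gives the third condition in (A.5).

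The first condition holds because $\tau_j(A^2)_{tt}\le s_t^2\le\hat\sigma^2A_{tt}$ in every retained row.

For the second, condition on the past and write $(A\hat e_i)_t=\xi+\zeta$, where $\xi=(Ae_i)_t$. The variable $\xi$ has variance $v=(AVA)_{tt}$ and is independent of $\zeta$. For each fixed $w$,

$$
\|\xi+w\|_4\le2\kappa(v+w^2)^{1/2}.
$$

The Paley–Zygmund inequality therefore gives $P\{(\xi+\zeta)^2\ge v/2\}\ge1/(64\kappa^4)$. By a binomial tail bound, $s_t^2\ge v/(256\kappa^4)$ except with probability $e^{-cn_c}$. This implies the second condition in row $t$. Take a union bound over $t$ and $j$. ∎

Define the centered error

$$
g_j=m-\hat m_j-\int(m-\hat m_j).
$$

Let $\chi_j$ be the indicator that $\mathcal E_0$ holds and that stages $1,\dots,j$ are completed with admissible weights. It is determined before the $n_j$ pairs in (2) are examined. Products with $\chi_j$ are defined to be zero when $\chi_j=0$.

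**Lemma A.3.** *The histogram partition and $\gamma$ can be chosen so that, conditionally on the first group, for all $j$ and $x$,*

$$
\|\chi_jg_j(x)\|_r+h_j\big\|\chi_j\|\nabla g_j(x)\|\big\|_r\le Ch_j^p .
$$

**Proof of Lemma A.3.** Condition first on everything examined before the sum in (2), and suppose that $\chi_j=1$. The pairs in that sum are then i.i.d. with their original law. Drop the subscript $j$ from $h,K,\tau,M$, and put

$$
g=g_{j-1},\qquad \mathcal I=n_j\operatorname{tr}M\ge\gamma K/\tau .
$$

Fix $x$ and $|\alpha|\le1$. Let

$$
\varphi(y)=h^{d+|\alpha|}\partial_x^\alpha\mathcal K_j(x,y),\qquad
\phi_{it}=\varphi(X_{it})/\hat f_{it}.
$$

By (A.1), $|\varphi|\le Cw$, where $w(y)=e^{-c\|x-y\|/h}$ satisfies $\int w\le C/K$. Put

$$
\Gamma=\|g\|_{L^r}+\Big(K\int w|g|^r\Big)^{1/r}.
$$

The update can be written

$$
h^{|\alpha|}\partial^\alpha(\hat m_j-\hat m_{j-1})(x)=\frac K{\mathcal I}U,\qquad
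U=\sum_i[\phi]_i^\top M(e_i+[g]_i).
$$

*Step 1: the mean.* The two units of a pair are independent, so

$$
EU=n_j\sum_{t,s}M_{ts}\operatorname{Cov}\{\phi_{it},g(X_{is})\}.
$$

Split $\phi_{it}=\phi^0_{it}+\phi^1_{it}$, where $\phi^0_{it}=\varphi(X_{it})/f_{it}$. Given the unit's other regressors, $\phi^0_{it}$ has the constant mean $\int\varphi$. Its covariance with $g(X_{is})$ is therefore zero for $s\ne t$. For $s=t$ it is $\int\varphi\{g-Eg(X_{it})\}$.

On $\mathcal E_0$ we have $|\phi^1_{it}|\le C\eta w(X_{it})$. We claim that

$$
|\operatorname{Cov}\{\phi^1_{it},g(X_{is})\}|\le C\eta K^{-1}\Gamma\theta^{|t-s|}.
$$

For $|t-s|\le2k$, this follows from the bounds on the joint densities. For $s>t+2k$, apply Lemma A.1(i) to the conditional mean of $g(X_{is})$ given the periods before $s$, which is bounded by $C\|g\|_{L^1}$. For $s<t-2k$, apply it to the conditional mean of $\phi^1_{it}$ given the periods before $t-k$, which is bounded by $C\eta/K$.

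Let $\bar g=\sum_tM_{tt}Eg(X_{it})/\operatorname{tr}M$. The third condition in (A.5) now gives

$$
\Big|\frac K{\mathcal I}EU-h^{|\alpha|}\partial^\alpha(P_jg-\bar g)(x)\Big|\le C_1\eta\Gamma . \tag{A.7}
$$

The constant $C_1$ does not depend on the histogram partition or on $\gamma$.

*Step 2: the fluctuation.* Introduce the blocks of Lemma A.1 in each pair, and write $\ell_{it}$ for their lengths. Suppose that variables $z_{it}$ are independent of $[\phi]$ given $\omega$, and that $\|\ell_{it}z_{it}\|_r^2\le b^2M_{tt}$.

Given $(\omega,z)$, the block sums $\xi_B=\sum_{t\in B}z_{it}[\phi]_{it}$ are independent and centered. For $a\in\{2,r\}$ they satisfy

$$
E(|\xi_B|^a\mid\omega,z)\le CK^{-1}\sum_{t\in B}|\ell_{it}z_{it}|^a. \tag{A.8}
$$

Rosenthal's and Minkowski's inequalities, with $M_{tt}\le1/\tau\le\mathcal I/K$, give

$$
E\Big|\sum_{i,B}\xi_B\Big|^r
\le Cb^r\big\{(\mathcal I/K)^{r/2}+(\mathcal I/K)\tau^{1-r/2}\big\}
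\le Cb^r(\mathcal I/K)^{r/2}. \tag{A.9}
$$

The same conclusion holds for any conditionally independent centered block variables that satisfy (A.8).

Write $U=U_1+U_2+U_3$. Here $U_1$ contains the errors. The sum $U_2$ contains the products $M_{ts}[\phi]_{it}[g]_{is}$ with $t$ and $s$ in different blocks, and $U_3$ contains those with $t$ and $s$ in the same block. Both $U_1$ and $U_2$ have mean zero.

For $U_1$, take $z_{it}=(Me_i)_t$. By (A3) and (A.5), inequality (A.9) applies with $b=C$.

For $U_2$, apply (F2) to the blocks, conditionally on $\omega$. This replaces $[g]$ by a conditionally independent copy $[g]'$. Take $z_{it}=\sum_sM_{ts}[g]'_{is}$, where $s$ ranges outside the block of $t$. By (A.3), (A.5) and the moment bounds for block lengths, (A.9) applies with $b=C\Gamma/\sqrt\tau$.

For $U_3$, the conditional density bounds give

$$
E\big(|[\phi]_{it}[g]_{is}|^a\mid\omega\big)\le CK^{-1}\Gamma^a,\qquad1\le a\le r .
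$$

Since $|M_{ts}|\le(M_{tt}/\tau)^{1/2}$, the conditionally centered block sums satisfy (A.8) with $z_{it}=\ell_{it}\Gamma(M_{tt}/\tau)^{1/2}$. Hence (A.9) applies to $U_3-E(U_3\mid\omega)$ with $b=C\Gamma/\sqrt\tau$.

It remains to control $E(U_3\mid\omega)=\sum_{i,t}u_{it}$, where $u_{it}$ collects the terms in row $t$ of $M$. We have

$$
|u_{it}|\le C\ell_{it}K^{-1}\Gamma(M_{tt}/\tau)^{1/2}.
$$

Redrawing $\omega_{iv}$ can change $u_{it}$ only if $|t-v|\le\ell_{it}+k$. The change therefore has $r$th moment norm at most

$$
C\vartheta^{|t-v|/(2r)}K^{-1}\Gamma(M_{tt}/\tau)^{1/2}.
$$

Reveal the $\omega_{iv}$ one at a time. The martingale inequality in (F1) and Young's convolution inequality give

$$
\|E(U_3\mid\omega)-EU_3\|_r^2\le C\Gamma^2\mathcal I/(K^2\tau).
$$

Combining the four bounds, we obtain

$$
\frac K{\mathcal I}\|U-EU\|_r
\le C_2\sqrt{K/\mathcal I}\,(1+\Gamma/\sqrt\tau)
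\le C_2\gamma^{-1/2}(h^p+\Gamma). \tag{A.10}
$$

The constant $C_2$ may depend on the histogram partition, but not on $\gamma$.

*Step 3: the recursion.* Now condition only on the first group, and put $a_j=\sup_x\|\chi_jg_j(x)\|_r$. Fubini's theorem gives $\|\chi_{j-1}\Gamma\|_r\le C_3a_{j-1}$, where $C_3$ does not depend on the tuning constants.

The spline spaces are nested and contain the constants, so $g-P_jg=m-P_jm$. By (A.2), (A.7) and (A.10) with $\alpha=0$,

$$
a_j\le Ch_j^p+2C_3(C_1\eta+C_2\gamma^{-1/2})a_{j-1}.
$$

Choose first $\eta$ and the partition, and then $\gamma$, so that the coefficient of $a_{j-1}$ is at most $2^{-p-1}$. Since $a_0\le2L$, induction gives $a_j\le Ch_j^p$. The same three inequalities with $|\alpha|=1$ give the gradient bound. ∎

Lemma A.3 shows that every completed stage is accurate. We next show that enough stages are completed. The difficulty is that $g_{j-1}$ depends on the pairs used to estimate $V$. In short panels we handle this with a bound that is uniform over $\mathcal S_j$.

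Let $G(g)$ be the $n_0\times T$ matrix with rows $[g]_i^\top$ for these pairs. Define the matrix norm

$$
N_j(G)=\min\big\{n_0^{-1/2}\|G_1\|+K_j^{-1/2}\|G_2\|_F:\ G=G_1+G_2\big\}.
$$

**Lemma A.4.** *Suppose that $T\le n_0$. Every bounded nonrandom $g$ satisfies $\|N_j\{G(g)\}\|_r\le C\|g\|_{L^\infty}$. Moreover,*

$$
\Big\|\sup_{0\ne s\in\mathcal S_j}\frac{N_j\{G(s)\}}{\|s\|_{L^r}}\Big\|_r\le C .
$$

**Proof of Lemma A.4.** Write $G(g)=\sum_{l\ge0}G^{(l)}$, where $G^{(l)}$ retains the entries in position $l+1$ of their block. Given $\omega$, these entries are independent and symmetric, with fourth moments at most $C\|g\|_{L^4}^4$.

Let $D_l$ be the largest number of retained entries in a row or column. Each of these counts is dominated by a binomial variable with mean at most $Cn_0\vartheta^l$. Hence

$$
ED_l\le C\min\{n_0\vartheta^l+\log n_0,\ n_0^2\vartheta^l\}.
$$

Applying (F4) conditionally on $\omega$ gives

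$$
E\|G(g)\|\le C\|g\|_{L^4}\sum_{l\ge0}\big\{(ED_l)^{1/2}+(n_0^2\vartheta^l)^{1/4}\big\}
\le C\sqrt{n_0}\,\|g\|_{L^4}.
$$

The norm $N_j$ is convex and $K_j^{-1/2}$-Lipschitz for the Frobenius norm. By Lemma A.1(i), the entries of $G(g)$, listed row by row, satisfy the mixing condition in (F5). Thus, for any finite set $\mathcal D$ of functions bounded by one,

$$
\Big\|\max_{g\in\mathcal D}N_j\{G(g)\}\Big\|_r
\le C\max_{g\in\mathcal D}\|g\|_{L^4}+C\Big(\frac{1+\log|\mathcal D|}{K_j}\Big)^{1/2}. \tag{A.11}
$$

This proves the first assertion.

Let $\bar K=\dim\mathcal S_j\asymp K_j$. For integers $0\le u\le\log_2\bar K$, let $\mathcal D_u$ consist of the splines with coefficients in $\{0,\pm1\}$, of which at most $2^{-u}\bar K$ are nonzero. These splines are bounded by one and have $L^4$ norm at most $C2^{-u/4}$. Also $\log|\mathcal D_u|\le C(1+u)2^{-u}K_j$. The right side of (A.11) for $\mathcal D_u$ is therefore at most $C(1+u)^{1/2}2^{-u/4}$.

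Suppose that $\|s\|_{L^r}\le1$, and rank its coefficients by decreasing absolute value. By (F6), those with ranks in $(2^{-u-1}\bar K,2^{-u}\bar K]$ are at most $C2^{u/r}$ in absolute value. Hence

$$
s\in\sum_uC2^{u/r}\operatorname{conv}(\mathcal D_u).
$$

The second assertion follows because $\sum_u2^{u/r}(1+u)^{1/2}2^{-u/4}<\infty$. ∎

Put $c_0=c_1^2/24$, and write

$$
I_*(\tau)=\operatorname{tr}[V+\{\rho(c_0n)+\tau\}I]^{-1},\qquad h_*=h\{\rho(c_0n)\}.
$$

The function $\tau I_*(\tau)$ is nondecreasing and at most $T$. By (1), $h_*\ge(nT)^{-1/d}$, and

$$
n\tau_jI_*(\tau_j)\ge h_*^{-d}\ge K_j\qquad\text{whenever }h_j\ge h_*. \tag{A.12}
$$

**Lemma A.5.** *There is an event $\mathcal E_1$, with $P(\mathcal E_1^c)\le2e^{-cn}$, that has the following property. For each $j\ge1$ with $h_j\ge h_*$, there is a random variable $W_j$ with $\|W_j\|_{4p}\le C$ such that the feasible weights satisfy*

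$$
\operatorname{tr}M_j\ge I_*(\tau_j)/W_j\qquad\text{on }\mathcal E_1\cap\{\chi_{j-1}=1\}.
$$

**Proof of Lemma A.5.** Write $\tau=\tau_j$, $g=g_{j-1}$ and $G=G(g)$. Let $\mathsf E$ be the $n_0\times T$ matrix with rows $e_i^\top$, so that $\hat S=(\mathsf E+G)^\top(\mathsf E+G)/n_0$. All moment bounds below include the factor $\chi_{j-1}$. Since $0\preceq A\preceq I$, we have

$$
\operatorname{tr}A^2\le\operatorname{tr}A,\qquad
n_0^{-1}\|(\mathsf E+G)A\|_F^2=\operatorname{tr}(A\hat SA)\le\tau\operatorname{tr}A. \tag{A.13}
$$

Put $Q=\operatorname{tr}\{A(V+\tau I)A\}$. The pairs used to compute $s_t^2$ are independent of $(A,g)$. By (A3) and (A.3), the conditional moment norm of order $r/2$ of $\sum_ts_t^2$ is at most $C(1+\|g\|_{L^r}^2/\tau)Q$. Lemma A.3 and (A.6) therefore give

$$
\operatorname{tr}M_j\ge\frac{(\operatorname{tr}A)^2}{\zeta_1Q},\qquad\|\zeta_1\|_{r/2}\le C. \tag{A.14}
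$$

*Case 1: $T>c_1\nu$.* Here $\hat S$ has rank at most $n_0\le T/2$, so $\operatorname{tr}A\ge T/2$.

Let $s=\lfloor c_1n_0\rfloor$, which is at least $c_0n$ by (A4). Let $\Pi$ be the projection onto $s$ leading eigenvectors of $V$, and define

$$
\mathcal E_1=\{\Pi V\Pi\preceq2\Pi\mathsf E^\top\mathsf E\Pi/n_0\}.
$$

Its probability is controlled by (F3).

Use $\mathsf E\Pi=(\mathsf E+G)-G-\mathsf E(I-\Pi)$ and (A.13). On $\mathcal E_1$,

$$
\begin{aligned}
Q&\le2n_0^{-1}\|\mathsf E\Pi A\|_F^2+T\{\rho(s)+\tau\}\\
&\le C\big[T\{\rho(s)+\tau\}+n_0^{-1}\|G\|_F^2+n_0^{-1}\|\mathsf E(I-\Pi)\|_F^2\big].
\end{aligned}
$$

Lemma A.3 holds conditionally on the first group, so $\|G_{it}\|_r\le C\sqrt\tau$. By (A3), the last term has moment norm of order $r/2$ at most $CT\rho(s)$. Hence $Q\le\zeta_2T\{\rho(s)+\tau\}$, with $\|\zeta_2\|_{r/2}\le C$.

Since $I_*(\tau)\le T/\{\rho(s)+\tau\}$, the assertion follows from (A.14) with $W_j=4\zeta_1\zeta_2$.

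*Case 2: $T\le c_1\nu$.* Let $\mathcal E_1=\{V\preceq2\mathsf E^\top\mathsf E/n_0\}$, whose probability is again controlled by (F3). Put

$$
A_0=\tau(V+\tau I)^{-1},\qquad \beta=\operatorname{tr}A_0\ge\tau I_*(\tau).
$$

By (A.12), $K_j/n_0\le C\beta$.

Let $\Theta=1+N_j(G)^2/\tau$. We have $g=(m-P_jm)+P_jg$, and $\|P_jg\|_{L^r}\le\|g\|_{L^r}+C\sqrt\tau$. Lemmas A.3 and A.4, with Hölder's inequality, give $\|\Theta\|_{r/4}\le C$.

For every matrix $0\preceq H\preceq I$, including data-dependent ones, $\|GH\|_F\le\|G_1\|\|H\|_F+\|G_2\|_F$ whenever $G=G_1+G_2$. Therefore

$$
n_0^{-1}\|GH\|_F^2\le C\Theta\tau(\operatorname{tr}H+\beta). \tag{A.15}
$$

Apply (A.15) with $H=A_0$. Together with (A3) and $\operatorname{tr}(A_0VA_0)\le\tau\beta$, it gives

$$
\operatorname{tr}\{A_0(\hat S+\tau I)A_0\}\le\zeta_3\tau\beta,\qquad
\zeta_3\ge1,\quad\|\zeta_3\|_{r/4}\le C .
$$

By the Cauchy–Schwarz inequality,

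$$
\beta^2\le\operatorname{tr}(\hat S+\tau I)^{-1}\,\operatorname{tr}\{A_0(\hat S+\tau I)A_0\}.
$$

Thus $\operatorname{tr}A\ge\beta/\zeta_3$.

Now apply (A.15) with $H=A$. On $\mathcal E_1$, (A.13) gives

$$
Q\le4n_0^{-1}\big\{\|(\mathsf E+G)A\|_F^2+\|GA\|_F^2\big\}+\tau\operatorname{tr}A
\le C\Theta\zeta_3\tau\operatorname{tr}A .
$$

By (A.14), the assertion holds with $W_j=C\zeta_1\Theta\zeta_3^2$. Hölder's inequality bounds its moment norm of order $r/14=4p$. ∎

**Proof of Theorem 2.3.** Let $\mathcal E$ be the event that $\mathcal E_0$ and $\mathcal E_1$ hold and that all computed weights are admissible. By (A.4), Lemmas A.2 and A.5, and assumption (A4), we have $P(\mathcal E^c)\le(nT)^{-2p}$ and $J\le\nu/2$.

Suppose that $l<J$ and $h_{l+1}\ge h_*$. On $\mathcal E\cap\{\hat\jmath=l\}$, Lemma A.5 and (A.12) give

$$
\nu<\sum_{j\le l+1}n_j\le J+Cn\sum_{j\le l+1}W_j(h_*/h_j)^d .
$$

Minkowski's and Markov's inequalities then yield

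$$
P(\mathcal E,\ \hat\jmath=l)\le C\min\{1,(h_*/h_l)^{4pd}\}. \tag{A.16}
$$

For all other $l\le J$ we have $h_*/h_l\ge1/2$, so (A.16) is trivial.

On $\mathcal E\cap\{\hat\jmath=l\}$ we have $\chi_l=1$. By the Cauchy–Schwarz inequality and Lemma A.3,

$$
E\big\{1_{\mathcal E}\|\nabla g_{\hat\jmath}(x)\|^2\big\}
\le C\sum_{l=0}^Jh_l^{2(p-1)}\min\{1,(h_*/h_l)^{2p}\}
\le C\min(1,h_*)^{2(p-1)}.
$$

Truncation cannot increase the error, and it bounds the error on $\mathcal E^c$. The contribution of $\mathcal E^c$ is absorbed because $h_*\ge(nT)^{-1/d}$. This proves (i).

The bound on $E\hat h^{2(p-1)}$ follows from (A.16) in the same way. Finally, Lemma A.3 gives $P\{\chi_l\|\nabla g_l(x)\|>zh_l^{p-1}\}\le Cz^{-r}$. Summing over $l\le J$ and adding $P(\mathcal E^c)$ proves (ii). ∎

**Proof of Theorem 2.1.** Repeat the preceding proof with $\rho=0$ and $\mathcal E=\mathcal E_0$. The weights are admissible by Lemma A.2, and the conclusion of Lemma A.5 holds with $W_j=1$. ∎

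### A.3. Proofs of the lower bounds

Let $\delta$ be the reciprocal of a positive integer. Divide the cube into $K=\delta^{-d}$ cells with lower corners $x_l$. Fix smooth, nonnegative, nonzero functions $\psi^+$ and $\psi^-$ with disjoint compact supports in $(0,1)^d$. Fix a point $z$ with $\partial_1\psi^+(z)\ne0$. Put

$$
\psi_l(x)=b\,\delta^p(\psi^+-b_l\psi^-)\{(x-x_l)/\delta\},\qquad
m_\beta=\sum_{l=1}^K\beta_l\psi_l .
$$

Choose $b_l$ so that $E\psi_l(X_{it})=0$. One choice works for all $t$ because the marginal law is common, and the $b_l$ are bounded by (A2). For a small constant $b>0$, the function $m_\beta$ satisfies (A1) for every $\beta\in[-1,1]^K$.

Let $B$ be the $nT\times K$ matrix with entries $\psi_l(X_{it})$. Entries of $EBB^\top$ that belong to different units vanish. Within a unit, Lemma A.1(i) and the disjointness of the supports give

$$
\Big|\sum_lE\psi_l(X_{it})\psi_l(X_{is})\Big|\le Cb^2\delta^{2p}\theta^{|t-s|}.
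$$

Put $\tau=\delta^{2p}$. After decreasing $b$ if necessary,

$$
EBB^\top\preceq\tau I. \tag{A.17}
$$

Give the $\beta_l$ independent priors with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

**Lemma A.6.** *Suppose that the $nT$ errors are $N(0,\Omega)$, independently of $\beta$ and the regressors, where $\Omega\succeq0$ is arbitrary. Every estimator $\tilde\beta$ satisfies*

$$
\frac1KE\|\tilde\beta-\beta\|^2\ge\frac1{\pi^2}\Big(1-\frac{D_\Omega(\tau)}K\Big),\qquad
D_\Omega(\tau)=\tau\operatorname{tr}(\Omega+\tau I)^{-1}.
$$

**Proof of Lemma A.6.** First let $\Omega$ be nonsingular. The van Trees inequality states that the Bayes mean squared error matrix dominates the inverse of the sum of the expected sample information and the prior information (see Gill and Levit, 1995). Conditionally on the regressors, it gives

$$
\pi^2E(\|\tilde\beta-\beta\|^2\mid X)
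\ge\operatorname{tr}(I+\pi^{-2}B^\top\Omega^{-1}B)^{-1}
=K-\operatorname{tr}\{H(\Omega+H)^{-1}\},
$$

where $H=BB^\top/\pi^2$. The function

$$
H\mapsto\operatorname{tr}\{H(\Omega+H)^{-1}\}=nT-\operatorname{tr}\{\Omega^{1/2}(\Omega+H)^{-1}\Omega^{1/2}\}
$$

is increasing and concave on positive semidefinite matrices. Jensen's inequality and (A.17) prove the bound.

If $\Omega$ is singular, approximate the posterior mean of $\beta$ in mean square by a bounded continuous function of $(X,Y)$. Apply that function after adding independent $N(0,\epsilon I)$ noise to $Y$, and use the bound for $\Omega+\epsilon I$. Letting $\epsilon\downarrow0$, and then letting the approximation error vanish, proves the claim. ∎

Any gradient estimator $\tilde g$ defines an estimator of $\beta$. Divide its first coordinate at $x_l+\delta z$ by $b\delta^{p-1}\partial_1\psi^+(z)$, and truncate the result to $[-1,1]$. For every $V$, this estimator $\tilde\beta$ satisfies

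$$
\mathcal R(\tilde g,V)\ge c\,\delta^{2(p-1)}K^{-1}E_V\|\tilde\beta-\beta\|^2,\qquad
K^{-1}\|\tilde\beta-\beta\|^2\le4. \tag{A.18}
$$

Given $\rho\ge0$, we shall take $\delta^{-1}=\lceil448/\min\{1,h(\rho)\}\rceil$. Then $\delta^{2(p-1)}\asymp R(\rho)$. By (1) and monotonicity,

$$
n\tau\operatorname{tr}\{V+(\rho+\tau)I\}^{-1}\le h(\rho)^{-d}\le K/448. \tag{A.19}
$$

**Proof of Theorem 2.2.** Take $\Omega=I_n\otimes V$ and $\rho=0$. By (A.19), $D_\Omega(\tau)\le K/2$. Apply Lemma A.6 and (A.18). ∎

For long panels we need an elementary comparison. If $s\le T/2$, at least $T/2$ eigenvalues have index greater than $s$, and their sum is $T\rho(s)$. The Cauchy–Schwarz inequality over these indices gives

$$
\frac{T}{8\{\rho(s)+\tau\}}\le\sum_{l=1}^T\frac1{\lambda_l+\rho(s)+\tau}\le\frac T{\rho(s)+\tau}. \tag{A.20}
$$

**Proof of Theorem 2.4.** If $\rho(4n)=0$, apply Theorem 2.2. Otherwise $T>4n$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_T)$ contain the eigenvalues of $V_0$, and put $\lambda_l=0$ for $l>T$.

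*Step 1: exchanging units and periods.* Let $F$ and $\Xi$ be independent matrices of sizes $n\times T$ and $T\times T$, with i.i.d. standard normal entries. Take the $n\times T$ error matrix to be

$$
\frac1{3\sqrt T}F\Lambda^{1/2}\Xi^\top .
$$

Given $\Xi$, its rows are i.i.d. $N(0,V_\Xi)$, where $V_\Xi=\Xi\Lambda\Xi^\top/(9T)$. This is the panel model with a random covariance matrix.

We have $\lambda_l(V_\Xi)\le\|\Xi\|^2\lambda_l/(9T)$. Also $P(\|\Xi\|>3\sqrt T)\le e^{-T/2}$ (Davidson and Szarek, 2001). Therefore

$$
P\{V_\Xi\notin\mathcal V(V_0)\}\le e^{-T/2}. \tag{A.21}
$$

Given $F$, the columns of the same error matrix are i.i.d. $N(0,\Sigma)$, where $\Sigma=F\Lambda F^\top/(9T)$. We may therefore apply Lemma A.6 conditionally on $F$, with $\Omega=\Sigma\otimes I_T$.

*Step 2: the information given $F$.* Let $F_i^\top$ be row $i$ of $F$. Let $\Pi_i$ be the projection onto the span of the vectors $\Lambda^{1/2}F_{i'}$ with $i'\ne i$. Since $\rho(4n)>0$, the matrix $\Sigma$ is almost surely nonsingular. The Schur complement formula gives

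$$
(\Sigma^{-1})_{ii}=\frac{9T}{F_i^\top\Lambda^{1/2}(I-\Pi_i)\Lambda^{1/2}F_i}.
$$

The matrix in the denominator is independent of $F_i$. By interlacing, its $l$th eigenvalue is at least $\lambda_{l+n-1}$. Grouping the eigenvalues in threes, the denominator stochastically dominates

$$
\sum_{l\ge0}\lambda_{n+2+3l}\,\xi_l ,
$$

where the $\xi_l$ are independent chi-squared variables with three degrees of freedom.

The weights in this sum add up to at least $T\rho(n+1)/3$, and $E\xi_l^{-1}=1$. Jensen's inequality therefore gives

$$
E(\Sigma^{-1})_{ii}\le27/\rho(n+1)\le27/\rho(2n).
$$

Consequently,

$$
ED_\Omega(\tau)\le nT\tau\min\Big\{\frac1\tau,\frac{27}{\rho(2n)}\Big\}
\le\frac{28nT\tau}{\rho(2n)+\tau}
\le224\,n\tau\sum_{l=1}^T\frac1{\lambda_l+\rho(4n)+\tau}.
$$

The last step uses (A.20) with $s=2n$, followed by $\rho(4n)\le\rho(2n)$.

*Step 3: conclusion.* Choose $\delta$ as in (A.19), with $V=V_0$ and $\rho=\rho(4n)$. Then $ED_\Omega(\tau)\le K/2$. By Lemma A.6, the mean of $K^{-1}\|\tilde\beta-\beta\|^2$ under the mixture is at least $1/(2\pi^2)$.

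Now condition on $\Xi$, and use (A.18) and (A.21). Since $T\ge13$,

$$
\sup_{V\in\mathcal V(V_0)}K^{-1}E_V\|\tilde\beta-\beta\|^2
\ge\frac1{2\pi^2}-4e^{-T/2}\ge\frac1{4\pi^2}.
$$

The first inequality in (A.18) completes the proof. ∎

**Proof of Corollary 2.5.** The quantity $R\{\rho(c_0n)\}$ is nondecreasing in every eigenvalue. Hence the bound of Theorem 2.3, computed from $V_0$, holds throughout $\mathcal V(V_0)$. Part (i) follows because $\rho(c_0n)=0$ when $T\le c_0n$.

Let $\Phi(h)$ be the left side of (1). For $u\ge1$,

$$
u^d\Phi(h)\le\Phi(uh)\le u^{2p+d}\Phi(h). \tag{A.22}
$$

Thus changing $\Phi$ by a bounded factor changes the solution of (1) by a bounded factor. Part (ii) follows from (A.20) and Theorems 2.3 and 2.4.

For (iii), take $C'\ge4/c_0$, so that $\rho(c_0C'n)\le\rho(4n)$. By (A.22), the solution of (1) with $C'n$ units and $\rho=\rho(c_0C'n)$ is at most $(C')^{-1/(2p+d)}h\{\rho(4n)\}$. Theorem 2.3 then bounds the risk by

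$$
C(C')^{-2(p-1)/(2p+d)}R\{\rho(4n)\}.
$$

For $C'$ large, this is below the lower bound of Theorem 2.4. ∎

## References

Bai, J., Choi, S. H., Liao, Y. (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. *Empirical Economics* 60:309–326.

Bartlett, P. L., Long, P. M., Lugosi, G., Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* 117:30063–30070.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1. Amsterdam: North-Holland, pp. 317–366.

de Boor, C. (2001). *A Practical Guide to Splines*. New York: Springer.

de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability* 20:1877–1892.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis* 14:616–619.

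Freeman, H., Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics* 237:105498.

Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Halko, N., Martinsson, P. G., Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53:217–288.

Hall, P., Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Kiefer, N. M. (1980). Estimation of fixed effect models for time series of cross-sections with arbitrary intertemporal covariance. *Journal of Econometrics* 14:195–202.

Kohler, M., Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics & Probability Letters* 83:1871–1879.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49:385–403.

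Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133:1273–1282.

Lin, X., Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *Journal of the American Statistical Association* 95:520–534.

Ma, S. (2012). Two-step spline estimating equations for generalized additive partially linear models with large cluster sizes. *Annals of Statistics* 40:2943–2972.

Ma, S., Racine, J. S., Ullah, A. (2020). Nonparametric estimation of marginal effects in regression-spline random effects models. *Econometric Reviews* 39:792–825.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43:309–318.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166:1175–1194.

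Opper, M., Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. In: *Advances in Neural Information Processing Systems 11*. Cambridge, MA: MIT Press.

Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Annals of Probability* 28:416–461.

Shimizu, Y. (2025). Nonparametric regression under cluster sampling. *Journal of Econometrics* 252:106102.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90:43–52.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7:633–655.

Young, E. H., Bühlmann, P. (2025). Clustered random forests with correlated data for optimal estimation and inference under potential covariate shift. arXiv:2503.12634.

Zhu, Z., Fung, W. K., He, X. (2008). On the asymptotics of marginal regression splines with longitudinal data. *Biometrika* 95:907–917.
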